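\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{method}[theorem]{Method}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\aff}{aff}
\newcommand{\HH}{\mathcal H}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\step}[1]{\par\smallskip\underline{\emph{Step #1.}}}

\begin{document}
\title{\Large\textbf{Finitely Convergent Projection Methods\\ without Interior Points}}
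\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a convex feasibility problem in Hilbert space, together with its small perturbations, can be solved exactly by finitely many metric projections. If all the sets but one have nonempty relative interior and finite codimension, then an overrelaxed method reaches a solution under the quasi-relative interior constraint qualification. Its cost does not depend on the dimension and is linear in the total codimension, which is the optimal order. Conversely, if two of the sets lack this property, then every method fails after an arbitrarily small rigid motion of the sets. In separable spaces this is true even for randomized methods. For constraints given only by cutters, interior points are indispensable. These results answer a question of Kolobov, Reich and Zalas.
\end{abstract}

\section{Introduction}
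Let $Q$ and $C_i$, $i\in I:=\{1,\ldots,m\}$, be nonempty, closed and convex subsets of a real Hilbert space $\HH$. Our subject is the convex feasibility problem
\begin{equation}\label{cfp}
\text{Find}\quad x\in C\cap Q,\quad\text{where}\quad C:=\bigcap_{i\in I}C_i .
\end{equation}
Projection methods usually solve \eqref{cfp} only in the limit. A method is \emph{finitely convergent} if one of the points it produces is an exact solution. The classical way to enforce this is to lengthen each step by an \emph{overrelaxation} $r_k>0$:
\begin{equation}\label{int:xk}
x_0\in Q,\qquad x_{k+1}:=P_Q\left(x_k-\frac{\|w_k\|+r_k}{\|w_k\|}\,w_k\right).
\end{equation}
Here $w_k=x_k-T_{i_k}(x_k)\neq0$ and $T_i$ is a cutter with $\fix T_i=C_i$, for instance the metric projection $P_{C_i}$. Finite convergence of such methods was proved in \cite{BWWX15,DePI88,IM86,KRZ22,Pol01} for nonsummable overrelaxations. Kolobov, Reich and Zalas \cite{KRZ21} extended it to overrelaxations which decay more slowly than every geometric sequence. All of these results require
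\begin{equation}\label{int:slater}
\interior(C)\cap Q\neq\emptyset
\end{equation}
or a stronger Slater condition, as do the more recent \cite{BT26,BBILS24}. Related finite termination results can be found in \cite{BDNP16,GBH26}.

Condition \eqref{int:slater} fails as soon as one of the sets $C_i$ is a hyperplane. In infinite dimensions it also fails for the usual positive cones and boxes. For this reason, it was asked in \cite[Remark 3.3(c)]{KRZ21} whether the interior can be replaced by one of the weaker interiority notions of convex optimization. Iteration \eqref{int:xk} as it stands cannot achieve this: for $Q=\mathbb R$, $C=\{0\}$, $T_1=P_C$ and $x_0\ne0$, it gives $|x_{k+1}|=r_k$ for all $k$. We therefore ask for which problems \emph{any} finitely convergent method exists.

The answer involves two objects. The first is the convex set
\begin{equation}\label{int:S}
S:=\{(q-c_1,\ldots,q-c_m)\colon q\in Q,\ c_i\in C_i\}\subset\HH^m .
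\end{equation}
The standard constraint qualifications place the origin in some generalized interior of $S$. The weakest of them is $0\in\qri S$, where $\qri$ is the quasi-relative interior of Borwein and Lewis \cite{BL92}. The strongest is $0\in\interior S$, which says that \eqref{cfp} stays consistent under small translations of the sets. In this case we call the sets \emph{transversal}. The second object is the \emph{deficiency} of a nonempty, closed and convex set $X$,
\begin{equation}\label{int:def}
\dfc X:=\inf\{\dim E\colon E\text{ is a finite-dimensional subspace and }\interior(X+E)\neq\emptyset\},
\end{equation}
where $\inf\emptyset=\infty$. It is finite exactly when $X$ has nonempty relative interior and finite codimension, and then it equals the codimension.

Our first main result, Theorem \ref{thm:main}, gives a finitely convergent method when $0\in\qri S$ and $n:=\sum_{i\in I}\dfc C_i<\infty$. The set $Q$ is arbitrary. The method sees the sets only through their metric projections. It needs to know neither $n$, nor the affine hulls, nor any regularity constant, and it consists of at most $4n+1$ runs of an iteration of the form \eqref{int:xk}. The theorem covers \eqref{int:slater}, every problem in $\mathbb R^d$ in which the relative interiors intersect, and moment problems over sets such as $L^2_+$.

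Our second main result is the converse. If two of the sets have infinite deficiency, then, whatever their shapes, no method is finitely convergent for all small rigid motions of them; see Theorems \ref{thm:det} and \ref{thm:rand}. Together, the two results give the following characterization (Theorem \ref{thm:char}):
\begin{quote}
\emph{All small perturbations of a transversal problem can be solved with finitely many projections if and only if at most one of its sets has infinite deficiency.}
\end{quote}
Closed convex sets of finite deficiency are known in variational analysis as the compactly epi-Lipschitzian ones \cite{BLM00}, so this class acquires an exact algorithmic meaning. We also show that two sets of deficiency at least $n$ force a deterministic method to use at least $n/2$ projections. Finally, if the $C_i$ are given by arbitrary linearly regular cutters, as in \cite{KRZ21}, then \eqref{int:slater} cannot be weakened at all for transversal problems; see Theorem \ref{thm:cutter}.

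We use several known ideas. The descent estimate for \eqref{int:xk} is that of \cite{BWWX15,KRZ22,Pol01}. We apply it to the Douglas--Rachford operator of $C_i$ \emph{with itself}, whose fixed point set is given by a formula of Bauschke, Combettes and Luke \cite{BCL04}. Combining iterates so that their residuals cancel goes back to Anderson \cite{And65} and Wolfe \cite{Wol76}, and exact common points of two polytopes are recovered in a related way in \cite{BPW22}. Our lower bounds use the rotating adversary of Nemirovsky \cite{Nem92} and the conditioning of a random matrix on earlier queries, as in \cite{BHSW20}. These two works concern linear equations, which correspond here to pairs of affine subspaces. The bounds below hold near every pair of convex sets of large deficiency, including sets such as $\ell^2_+$, which satisfy no linear equation.

In some respects our method asks for more than that of \cite{KRZ21}. Its overrelaxations are nonsummable, it stores $O(n)$ points, and it solves eigenvalue problems and linear programs of size $O(n)$. As usual in the study of finite convergence, all computations are assumed to be exact.

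Section \ref{sec:prelim} contains auxiliary results. Section \ref{sec:finite} presents the method and its analysis. Section \ref{sec:limits} contains the lower bounds and the characterization.

\section{Preliminaries}\label{sec:prelim}
We write $B(x,r)$ for the closed ball and $d(x,X)$ for the distance from $x$ to $X$. The space $\HH^m$ carries the inner product $\langle a,b\rangle:=\frac1m\sum_{i}\langle a_i,b_i\rangle$. We repeatedly use the fact that sums of bounded, closed and convex sets are weakly compact, and hence closed.

\subsection{Generalized interiors}
Let $X$ be a nonempty convex set and put $N_X:=(X-X)^\perp$. The \emph{relative interior} $\ri X$ is the interior of $X$ in its closed affine hull. A point $x\in X$ belongs to the \emph{quasi-relative interior} $\qri X$ if every continuous linear functional which attains its minimum over $X$ at $x$ is constant on $X$. We have $\interior X\subset\ri X\subset\qri X$. The following lemma is essentially contained in \cite{BLM00}. We include a short proof.

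\begin{lemma}\label{lem:def}
Let $X\subset\HH$ be nonempty, closed and convex. Then $\dfc X<\infty$ if and only if $\ri X\neq\emptyset$ and $\dim N_X<\infty$. In this case $\dfc X=\dim N_X$ and $\interior(X+N_X)\neq\emptyset$.
\end{lemma}

\begin{proof}
If $\ri X\neq\emptyset$, then $\interior(X+N_X)\neq\emptyset$, which gives one implication. For the other one, assume that $0\in X$ and let $E$ attain the infimum in \eqref{int:def}. By Baire's theorem, the set $K:=(X\cap B(0,j))+(E\cap B(0,j))$ contains a ball for some integer $j$.

We claim that $E\cap\spn X=\{0\}$. Otherwise, $E$ contains a nonzero vector $e=x_1-x_2$ with $x_1,x_2\in X$. Let $E':=E\cap e^\perp$. For large $t$, the convexity of $X$ gives
\[
K\subset X+[-t,t]e+E'\subset(1+2t)X-t(x_1+x_2)+E' .
\]
Thus $\interior(X+E')\neq\emptyset$, contrary to the choice of $E$.

Consequently, $\HH$ is the algebraic direct sum of $\spn X$ and $E$. The corresponding projection $\pi$ onto $E$ is bounded on $K$, and so it is continuous. Hence $\spn X=\ker\pi$ is closed and $\dim N_X=\dim E$. Finally, $(\Id-\pi)(K)\subset X$ contains a ball of the subspace $\ker\pi$.
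\end{proof}

\begin{lemma}\label{lem:normal}
Let $X\subset\HH$ be nonempty, closed and convex with $\dfc X=\infty$. Let $E$ be a finite-dimensional subspace and let $r,\eta>0$. Then there is a unit vector $e\perp E$ such that $\langle e,x\rangle\le\eta$ for all $x\in X\cap B(0,r)$.
\end{lemma}

\begin{proof}
Increasing $r$, we may assume that $X$ meets $B(0,r)$. The closed and convex set $Y:=(X\cap B(0,r))+E$ has empty interior, so it misses some $y\in B(0,\eta)$. Let $e$ be a unit vector with $\langle e,x\rangle\le\langle e,y\rangle$ for all $x\in Y$. Since $Y+E=Y$, we have $e\perp E$.
\end{proof}

\subsection{Cutters and cylinders}
An operator $T\colon\HH\to\HH$ with $\fix T\neq\emptyset$ is a \emph{cutter} if
\begin{equation}\label{eq:cutter}
\langle x-T(x),x-z\rangle\ge\|x-T(x)\|^2\quad\text{for all }x\in\HH\text{ and }z\in\fix T .
\end{equation}
Every firmly nonexpansive operator with a fixed point is a cutter. For $i\in I$, define
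\begin{equation}\label{eq:Ti}
N_i:=N_{C_i},\qquad D_i:=C_i+N_i,\qquad T_i(x):=x-P_{C_i}(x)+P_{C_i}\big(2P_{C_i}(x)-x\big),
\end{equation}
and let $D:=\bigcap_{i\in I}D_i$. Define also $F,A\colon\HH\to\HH^m$ by
\begin{equation}\label{eq:FA}
F(x):=\big(x-P_{C_i}(x)\big)_{i\in I},\qquad A(x):=\big(P_{N_i}(x-c_i)\big)_{i\in I},
\end{equation}
where $c_i\in C_i$. The affine map $A$ does not depend on the choice of the $c_i$. Observe that $T_i$ and $F$ can be evaluated by using projections onto $C_i$, whereas $A$ and $N_i$ are not available to us.

\begin{lemma}\label{lem:cyl}
Each $T_i$ is a cutter with $\fix T_i=D_i$. Moreover, $F=A$ on $D$ and $C=\{x\in D\colon A(x)=0\}$.
\end{lemma}

\begin{proof}
Since $2T_i-\Id$ is the square of the nonexpansive reflection $2P_{C_i}-\Id$, the operator $T_i$ is firmly nonexpansive. Let $p:=P_{C_i}(x)$. We have $T_i(x)=x$ if and only if $p-x$, like $x-p$, is normal to $C_i$ at $p$. This means that $x-p\in N_i$, and so $\fix T_i\subset D_i$. Conversely, if $x=c+e$ with $c\in C_i$ and $e\in N_i$, then $p=c$. Hence $T_i(x)=x$ and $x-p=P_{N_i}(x-c)$. The last assertion follows because $C=F^{-1}(0)\subset D$.
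\end{proof}

Thus $C$ splits into an inequality part $D$ and an equality part $A(x)=0$. The next lemma shows that the equalities can be perturbed in any direction of
\[
V:=\spn A(Q)\subset N_1\times\cdots\times N_m
\]
while the inequalities retain a fixed margin.

\begin{lemma}\label{lem:slack}
Assume that $0\in\qri S$ and $n:=\sum_{i\in I}\dfc C_i<\infty$, and let $x_0\in\HH$. Then $\dim V\le n$ and there are $\rho,R>0$ such that for each $v\in V$ with $\|v\|\le1$, some point $z_v$ satisfies
\begin{equation}\label{eq:slack}
z_v\in Q\cap B(x_0,R),\qquad A(z_v)=\rho v\qquad\text{and}\qquad B(z_v,\rho)\subset D .
\end{equation}
\end{lemma}

\begin{proof}
Put $\mathbf N:=\prod_iN_i$, $\mathbf D:=\prod_iD_i$ and $\mathbf q:=(q,\ldots,q)$. By Lemma \ref{lem:def}, $\dim\mathbf N=n$ and $\interior\mathbf D\neq\emptyset$. By \eqref{eq:FA},
\begin{equation}\label{eq:uA}
\langle u,A(q)\rangle=\langle u,\mathbf q-c\rangle\quad\text{for all }u\in\mathbf N,\ q\in Q\text{ and }c\in\textstyle\prod_iC_i .
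\end{equation}

\step{1} We show that if $q\in Q$, $A(q)=0$ and $\eta>0$, then $A(Q\cap B(q,\eta))$ is a neighborhood of $0$ in $V$. If $u\in V$ is nonnegative on $A(Q)$, then it is nonnegative on $S$ by \eqref{eq:uA}. Since $0\in\qri S$, it vanishes on $S$, hence on $A(Q)$, and so $u=0$. As $V$ is finite-dimensional, $A(Q)$ is a neighborhood of $0$ in $V$. The same is then true of $A(Q')$ for some polytope $Q'\subset Q$. For small $t>0$, the set $q+t(Q'-q)$ lies in $Q\cap B(q,\eta)$ and its image is $tA(Q')$.

\step{2} We find $z\in Q\cap\interior D$ with $A(z)=0$. Such a point exists if the convex set
\[
Y:=\{(\mathbf q-y,A(q))\colon q\in Q,\ y\in\interior\mathbf D\}\subset\HH^m\times V
\]
contains the origin. Choose $q_*\in C\cap Q$ and a ball $B(y_*,2\eta)\subset\interior\mathbf D$. Then $Y$ contains $B(\mathbf q_*-y_*,\eta)\times A(Q\cap B(q_*,\eta))$, so that $\interior Y\neq\emptyset$ by Step 1. If $0\notin Y$, then there is a nonzero pair $(a,u)\in\HH^m\times V$ with
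\[
\langle a,\mathbf q-y\rangle+\langle u,A(q)\rangle\ge0\quad\text{for all }q\in Q\text{ and }y\in\mathbf D .
\]
Since $\mathbf D+\mathbf N=\mathbf D$, we have $a\perp\mathbf N$. Taking $y\in\prod_iC_i$ and using \eqref{eq:uA}, we see that $a+u$ is nonnegative on $S$. Therefore it vanishes on $S$, which implies that $a+u\in\mathbf N$. Hence $a=0$. Now $u$ vanishes on $A(Q)$, so $u=0$ as well. This is a contradiction.

\step{3} Choose $\eta>0$ with $B(z,2\eta)\subset D$. By Step 1, $A(Q\cap B(z,\eta))$ contains a ball of $V$ with center $0$ and radius $\rho\in(0,\eta]$. This gives \eqref{eq:slack} with $R:=\|z-x_0\|+\eta$.
\end{proof}

\subsection{Perturbed problems}
A \emph{motion} is a map $g(x)=Ux+b$, where $U$ is a surjective linear isometry of $\HH$. It is an \emph{$\varepsilon$-motion} if $\|U-\Id\|+\|b\|\le\varepsilon$. An \emph{$\varepsilon$-perturbation} of \eqref{cfp} is obtained by applying an $\varepsilon$-motion to each of the sets $Q,C_1,\ldots,C_m$ separately. Motions preserve deficiency, and
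\begin{equation}\label{eq:equiv}
P_{g(X)}=g\circ P_X\circ g^{-1}.
\end{equation}
The next lemma is a standard stability fact; compare \cite{Rob76}.

\begin{lemma}\label{lem:stable}
If the sets in \eqref{cfp} are transversal, then so are the sets of every $\varepsilon$-perturbation, provided that $\varepsilon>0$ is small enough.
\end{lemma}

\begin{proof}
For $j=1,2,\ldots$, let $S_j$ be defined by \eqref{int:S} with all the sets intersected with $B(0,j)$. The sets $S_j$ are closed and convex, and they increase to $S$. By Baire's theorem, one of them has an interior point $b$. Since $-tb\in S$ for some $t>0$, convexity yields $B(0,\delta)\subset S_j$ for some $j$ and $\delta>0$. An $\varepsilon$-motion displaces the points of $B(0,j)$ by at most $j\varepsilon$. The images of the truncated sets thus define a closed and convex set whose support function is at least $(\delta-2j\varepsilon)\|\cdot\|$. This set is a neighborhood of $0$ when $2j\varepsilon<\delta$.
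\end{proof}

\section{Finite Convergence}\label{sec:finite}
By Lemma \ref{lem:cyl}, the residual $F$ is affine on $D$. Our method uses overrelaxation to find points of $Q\cap D$ whose residuals have roughly prescribed directions. It chooses these directions so that the residuals soon surround the origin, and then it takes a convex combination. For $e\in\HH^m$, we denote by $e\otimes e$ the operator $u\mapsto\langle e,u\rangle e$.

\begin{method}\label{method}
Fix $x_0\in Q$ and $\{r_k\}_{k=0}^\infty\subset(0,\infty)$.

\emph{Inner iteration.} Given $v\in\HH^m$ with $\|v\|\in\{0,1\}$, the procedure $\textsc{Search}(v)$ starts at $x_0$ and performs the following for $k=0,1,2,\ldots$
\begin{enumerate}[(a)]
\item If $T_i(x_k)\neq x_k$ for some $i\in I$, put $w_k:=x_k-T_i(x_k)$ for one such $i$ and go to (d).
\item Put $a:=F(x_k)$. If $a=0$, stop the whole method with output $x_k$.
\item Put $u:=a/\|a\|-v$. If $v=0$ or $\|u\|\le\frac12$, return $x_k$. Otherwise, put
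\begin{equation}\label{eq:wk}
\bar u:=\frac1m\sum_{i\in I}u_i\qquad\text{and}\qquad w_k:=\frac{\langle u,a\rangle}{\|\bar u\|^2}\,\bar u .
\end{equation}
\item Define $x_{k+1}$ by \eqref{int:xk}.
\end{enumerate}

\emph{Outer iteration.} Start with $\mathcal X:=\{\textsc{Search}(0)\}$ and with the operator $M:=0$ on $\HH^m$. As long as $0\notin\conv F(\mathcal X)$, perform the following \emph{round}.
\begin{enumerate}[(1)]
\item Let $v$ be a unit eigenvector for the smallest eigenvalue of the restriction of $M$ to $\spn F(\mathcal X)$.
\item Compute $x^\pm:=\textsc{Search}(\pm v)$ and $e^\pm:=F(x^\pm)/\|F(x^\pm)\|\mp v$.
\item Add $x^+$ and $x^-$ to $\mathcal X$, and replace $M$ by $M+v\otimes v-e^+\otimes e^+-e^-\otimes e^-$.
\end{enumerate}
Once $\sum_{x\in\mathcal X}\lambda_xF(x)=0$ for some convex weights $\lambda_x$, stop with output $\sum_{x\in\mathcal X}\lambda_xx$.
\end{method}

The operator $M$ is always self-adjoint and its range lies in $\spn F(\mathcal X)$, so that (1) makes sense.

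\begin{theorem}\label{thm:main}
Assume that
\begin{enumerate}[(i)]
\item $0\in\qri S$.
\item $n:=\sum_{i\in I}\dfc C_i<\infty$.
\item $r_k\to0$ and $\sum_{k=0}^\infty r_k=\infty$.
\end{enumerate}
Then Method \ref{method} is well defined and stops at a point of $C\cap Q$. It uses at most
\begin{equation}\label{eq:count}
(2m+1)(4n+1)K
\end{equation}
metric projections, where $\rho$ and $R$ are as in Lemma \ref{lem:slack}, and $K$ is the smallest integer such that
\begin{equation}\label{eq:K}
\sum_{k=0}^{K-1}r_k\Big(\frac\rho2-r_k\Big)>R^2 .
\end{equation}
The same holds when (iii) is replaced by $r_k:=\rho/4$, in which case $K\le16R^2/\rho^2+1$.
\end{theorem}

\begin{proof}
In both cases $K$ is finite. We first analyze $\textsc{Search}(v)$ for $v\in V$, and we let $z:=z_v$ be the point given by \eqref{eq:slack}.

\step{1} We claim that whenever the search does not end at $x_k$, the vector $w_k$ is well defined, nonzero, and satisfies
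\begin{equation}\label{eq:margin}
\Big\langle\frac{w_k}{\|w_k\|},x_k-z\Big\rangle\ge\|w_k\|+\frac\rho4 .
\end{equation}
In case (a), this follows from \eqref{eq:cutter} applied to the point $z+\rho w_k/\|w_k\|\in D_i=\fix T_i$.

In case (c), Lemma \ref{lem:cyl} gives $x_k\in D$ and $a=A(x_k)\in V$. Hence $u\in V$ and, in particular, $u_i\in N_i$. Since $a/\|a\|$ and $v$ are unit vectors and $\|u\|>\frac12$, we have
\[
\langle u,a\rangle=\tfrac12\|a\|\,\|u\|^2>0\qquad\text{and}\qquad-\langle u,v\rangle=\tfrac12\|u\|^2\ge\tfrac14\|u\|\ge\tfrac14\|\bar u\| .
\]
Consequently,
\[
\langle\bar u,x_k-z\rangle=\langle u,A(x_k)-A(z)\rangle=\langle u,a\rangle-\rho\langle u,v\rangle\ge\langle u,a\rangle+\frac\rho4\|\bar u\|>0 .
\]
Thus $\bar u\neq0$, and division by $\|\bar u\|$ yields \eqref{eq:margin}.

\step{2} We show that the search ends at some $x_k$ with $k<K$. Put $t:=\|w_k\|$. Since $z\in Q$ and $P_Q$ is nonexpansive, \eqref{eq:margin} implies that
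\begin{align*}
\|x_{k+1}-z\|^2&\le\|x_k-z\|^2-2(t+r_k)\Big(t+\frac\rho4\Big)+(t+r_k)^2\\
&=\|x_k-z\|^2-t^2-\frac{\rho t}2-r_k\Big(\frac\rho2-r_k\Big).
\end{align*}
If $x_K$ were defined, then summing these inequalities would contradict \eqref{eq:K}, because $\|x_0-z\|\le R$.

Every returned point $x$ lies in $Q\cap D$, so that $F(x)=A(x)\in V$. By induction, $\mathcal X\subset Q\cap D$ at all times and every search is called with an argument in $V$. Steps 1 and 2 therefore apply to all the searches.

\step{3} We show that the eigenvalue selected in (1) is not positive. Let $y\neq0$ be the point of smallest norm in $\conv F(\mathcal X)$. Then $\langle y,F(x)\rangle>0$ for all $x\in\mathcal X$. For the vectors $v,e^+,e^-$ of any earlier round, this gives $\langle y,v+e^+\rangle>0$ and $\langle y,-v+e^-\rangle>0$, whence
\[
\langle y,v\rangle^2\le\langle y,e^+\rangle^2+\langle y,e^-\rangle^2 .
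\]
Summing over all the earlier rounds, we obtain $\langle My,y\rangle\le0$. Since $y\in\spn F(\mathcal X)$, the claim follows.

\step{4} We show that at most $2n$ rounds are started. Let $\mu_1\le\cdots\le\mu_{\dim V}$ be the eigenvalues of $M$ on $V$ and put
\[
\Phi(M):=\sum_j\max\{1-\mu_j,0\}.
\]
Initially $\Phi=\dim V\le n$, and $\Phi\ge1$ at the start of each round by Step 3. Adding $v\otimes v$ raises one nonpositive eigenvalue by $1$ and leaves the others unchanged, so it lowers $\Phi$ by $1$. The operator $e^+\otimes e^++e^-\otimes e^-$ is positive semidefinite, and its trace is at most $\frac12$ because $\|e^\pm\|\le\frac12$. Subtracting it raises none of the ordered eigenvalues and lowers their sum by at most $\frac12$, so it raises $\Phi$ by at most $\frac12$. Each completed round thus lowers $\Phi$ by at least $\frac12$, which proves the claim.

\step{5} The method stops after at most $4n+1$ searches. Each of them examines at most $K$ iterates, at a cost of at most $2m+1$ projections per iterate. This gives \eqref{eq:count}. An output produced in (b) is clearly a solution. Otherwise, the output $x_*=\sum_x\lambda_xx$ belongs to the convex set $Q\cap D$ and
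\[
A(x_*)=\sum_{x\in\mathcal X}\lambda_xA(x)=\sum_{x\in\mathcal X}\lambda_xF(x)=0 .
\]
By Lemma \ref{lem:cyl}, $x_*\in C\cap Q$.
\end{proof}

\begin{example}[Constraint Qualifications]\label{ex:cq}
Condition (i) holds whenever there is a point $z\in\qri Q\cap\bigcap_i\qri C_i$. Indeed, if $a\in\HH^m$ is nonnegative on $S$, then $z$ minimizes $\sum_ia_i$ over $Q$ and $-a_i$ over $C_i$. These functionals are then constant on the respective sets, and $a$ vanishes on $S$.
\begin{enumerate}[(a)]
\item If $\HH=\mathbb R^d$, then (ii) is automatic. The method solves every problem with $\ri Q\cap\bigcap_i\ri C_i\neq\emptyset$, and \eqref{eq:count} does not involve $d$.
\item Let $Q:=\{x\in L^2[0,1]\colon0\le x\le1\}$ and $C_1:=\{x\colon\langle f_j,x\rangle=\beta_j,\ j=1,\ldots,n\}$ with nonzero $f_j\in L^2[0,1]$. Both sets have empty interior. If some $z\in C_1$ satisfies $0<z<1$ almost everywhere, then $z\in\qri Q$, and the method finds a function which satisfies all the constraints exactly. One may add any finite number of closed and convex sets which contain $z$ in their interiors.
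\item Condition \eqref{int:slater} gives $0\in\interior S$ and $n=0$. In this case the method reduces to a single run of \eqref{int:xk}.
\end{enumerate}
\end{example}

\begin{remark}\label{rem:cutter}
If $\interior C_i\neq\emptyset$, then $D_i=C_i$ and the $i$-th component of $F$ vanishes on $D$. The proof then allows $T_i$ to be any cutter with $\fix T_i=C_i$, such as a subgradient projection. Metric projections are needed only for $Q$ and for the sets without interior points.
\end{remark}

\section{Limits of Finite Convergence}\label{sec:limits}
We now show that the assumptions of Section \ref{sec:finite} reflect the problem rather than our method.

\begin{definition}\label{def:method}
At step $k=0,1,2,\ldots$, a \emph{deterministic method} selects a point $y_k\in\HH$ and one of the $m+1$ sets, and receives the projection of $y_k$ onto this set. The selection is an arbitrary function of the earlier answers. In a \emph{randomized method}, defined for separable $\HH$, the selection is a measurable function of the earlier answers and of a random seed. The method \emph{solves} the problem with $k$ projections if $y_k$ is a solution.
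\end{definition}

A method may have unlimited memory and may know the unperturbed sets completely. It is not required to recognize a solution. We begin with the case where one projection is replaced by a cutter.

\begin{theorem}\label{thm:cutter}
Assume that $\interior C_1=\emptyset$. For each deterministic method and each $\varepsilon>0$, there are $b\in B(0,\varepsilon)$ and a cutter $T$ such that
\[
\fix T=C_1+b,\qquad\|T(x)-x\|\ge\tfrac13d(x,C_1+b)\quad\text{for all }x\in\HH,
\]
and the method, run with $T$ in place of $P_{C_1}$, produces no point of $C_1+b$.
\end{theorem}

\begin{proof}
We construct closed balls $B(0,\varepsilon)=B_{-1}\supset B_0\supset B_1\supset\cdots$ of positive radii. If $y_k$ has occurred before, put $B_k:=B_{k-1}$. Otherwise, since $\interior C_1=\emptyset$, there is $b_k\in\interior B_{k-1}$ with $\delta_k:=d(y_k,C_1+b_k)>0$. Let $T(y_k)$ be the midpoint of $y_k$ and $P_{C_1+b_k}(y_k)$, and let $B_k\subset B_{k-1}$ have center $b_k$ and radius at most $\delta_k/2$.

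By weak compactness, there is $b\in\bigcap_kB_k$. Put $T:=P_{C_1+b}$ at all the remaining points. Since $\|b-b_k\|\le\delta_k/2$, we have $\langle z-T(y_k),y_k-T(y_k)\rangle\le0$ for all $z\in C_1+b$, and $\delta_k/2\le d(y_k,C_1+b)\le3\delta_k/2$. As $\|T(y_k)-y_k\|=\delta_k/2$, all the assertions follow.
\end{proof}

If the sets are transversal and every $C_i$ has interior points, then Lemma \ref{lem:slack} yields \eqref{int:slater}. Thus, for transversal problems given by linearly regular cutters, \eqref{int:slater} is necessary for a deterministic method to solve all small translations. It is sufficient by Remark \ref{rem:cutter}. We now return to metric projections.

\begin{theorem}\label{thm:det}
Assume that two of the sets $Q,C_1,\ldots,C_m$, say $X_0$ and $X_1$, have deficiency at least $n\in\{1,2,\ldots,\infty\}$. For each deterministic method and each $\varepsilon>0$, there is an $\varepsilon$-motion $g$ such that, when $X_0$ is replaced by $g(X_0)$, we have
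\[
y_k\notin g(X_0)\cap X_1\quad\text{for all }k<n/2 .
\]
\end{theorem}

\begin{proof}
We construct $g$ while the method runs.

\step{1} Let $X$ be nonempty, closed and convex, let $E$ be a finite-dimensional affine subspace with $\dim E+1<\dfc X$, and let $y\in\HH$. We claim that there is a motion $h$, arbitrarily close to $\Id$, which fixes $E$ pointwise and satisfies
\begin{equation}\label{eq:rot}
h\big(\aff(E\cup\{y\})\big)\cap X\subset E .
\end{equation}
We may assume that $y\notin E$ and, after a translation, that $0\in E$. Write $\aff(E\cup\{y\})=E+\mathbb Rv_0$ with a unit vector $v_0\perp E$, and fix $x\in X$. The convex set $Y:=X+E+\mathbb Rx$ contains $0$ and has empty interior. Being a countable union of weakly compact sets, it is meager. So is $\Gamma:=\mathbb RY=\bigcup_{j\in\mathbb Z}jY$. The set $\Gamma$ is invariant under multiplication by scalars and under translation by $E$. Hence there are unit vectors $v\in E^\perp\setminus\Gamma$ arbitrarily close to $v_0$. Let $h$ be the rotation in the plane of $v_0$ and $v$ which takes $v_0$ to $v$, with $h:=\Id$ if $v=v_0$. If $e+tv\in X$ for some $e\in E$ and $t\neq0$, then $v\in\Gamma$. This proves \eqref{eq:rot}.

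\step{2} We maintain a motion $g$ and a finite-dimensional affine subspace $E$ such that
\begin{equation}\label{eq:inv}
E\cap g(X_0)\cap X_1=\emptyset .
\end{equation}
The subspace $E$ will contain all the points $y_j$ selected so far and all the answers $P_{g(X_0)}(y_j)$ given so far. We change $g$ only by composing it on the left with motions that fix $E$ pointwise. This leaves the restriction of $g^{-1}$ to $E$ unchanged. It therefore preserves \eqref{eq:inv} and, by \eqref{eq:equiv}, all the earlier answers.

Since $\interior X_0=\emptyset$, we may start with $E:=\{y_0\}$ and with a translation $g$ of length at most $\varepsilon/2$ for which $y_0\notin g(X_0)$. Suppose that $y_{k-1}\in E$, $\dim E\le2k-2$ and $2k<n$.

We first add the answer. Apply Step 1 to $X_1$ and to $p:=P_{g(X_0)}(y_{k-1})$. Replace $g$ by $h\circ g$ and $E$ by $h(\aff(E\cup\{p\}))$. The added points of $E$ miss $X_1$, so \eqref{eq:inv} persists. The projection of $y_{k-1}$ onto the new set $g(X_0)$ is $h(p)\in E$. We now answer query $k-1$ for the current $g$, and the method selects $y_k$.

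We next add $y_k$. At this moment $\dim E+1\le2k<n$. Apply Step 1 to $g(X_0)$ and to $y_k$. Replace $g$ by $h^{-1}\circ g$ and $E$ by $\aff(E\cup\{y_k\})$. The added points of $E$ miss the new set $g(X_0)$, so \eqref{eq:inv} persists again. Now $y_k\in E$ and $\dim E\le2k$.

\step{3} We take the $j$-th change of $g(x)=Ux+b$, $j\geq1$, so small that the norms of the changes of $U$ and $b$ add up to at most $2^{-j-1}\varepsilon$. The last motion, or the limit when $n=\infty$, is then an $\varepsilon$-motion. On each of the subspaces $E$, its inverse agrees with the inverse of the corresponding $g$. Hence it produces the same answers and satisfies \eqref{eq:inv} for each $E$. This completes the proof.
\end{proof}

\begin{example}[Optimality in $n$]
Let $Q:=\mathbb R^n\times\{0\}$ and $C_1:=\{0\}\times\mathbb R^n$. For a small $\varepsilon$ independent of $n$, every $\varepsilon$-perturbation satisfies \eqref{eq:slack} with $x_0=P_Q(0)$, $\rho=1$ and $R=2$. Method \ref{method} solves all of these problems with $O(n)$ projections, while every deterministic method needs at least $n/2$ projections for one of them. We do not claim that the dependence of \eqref{eq:count} on $m$ or on $R/\rho$ is optimal.
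\end{example}

The adversary in Theorem \ref{thm:det} reacts to the queries, so it says nothing about randomized methods. For these we need one probability distribution on motions which defeats all methods at once. We build it from finite-dimensional blocks.

Let $G:=\mathbb R^\nu\times\mathbb R^\nu$. For $x=(x^0,x^1)\in G$, let $\psi_i(x)$ be the Euclidean norm of the positive part of $x^i$. Both $\psi_0$ and $\psi_1$ are $1$-Lipschitz. The orthogonal group acts transitively, by conjugation, on the set of orthogonal operators $J$ on $G$ with $J^2=-\Id$. Let $J_0$ and $J_1$ be independent samples from the invariant probability measure on this set. For $\theta,\beta\in(0,1)$, put
\begin{equation}\label{eq:Ui}
U_i:=\cos\theta\,\Id+\sin\theta\,J_i\qquad\text{and}\qquad b:=(\beta,0,\ldots,0)\in G .
\end{equation}
Then $U_i$ is orthogonal, $U_i^{-1}=\cos\theta\,\Id-\sin\theta\,J_i$ and $\|U_i-\Id\|\le\theta$.

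\begin{lemma}\label{lem:block}
For all $\theta,\beta\in(0,1)$ and each integer $\ell\ge1$, there are $\nu$ and $\tau>0$ with the following property. If a measurable procedure adaptively computes at most $2\ell$ products of the form $J_0y$ or $J_1y$ and outputs $x\in G$, then the event
\begin{equation}\label{eq:event}
\|x\|\le\ell\qquad\text{and}\qquad\psi_i(U_ix+b)\le\tau\quad\text{for }i=0,1
\end{equation}
has probability at most $1/\ell$.
\end{lemma}

\begin{proof}
We may assume that the procedure computes exactly $L:=2\ell+2$ products, the last two being $J_0x$ and $J_1x$. Below, $o(1)$ refers to $\nu\to\infty$ with all the other numerical parameters fixed. It is uniform in the procedure and in the subspaces involved.

\step{1} We show that for each $\alpha>0$, there is $c(\alpha)>0$, independent of $\nu$, with the following property. Let $W_0\subset W$ be subspaces of $G$ with $\dim W\le2L$, and let $f$ be uniformly distributed on the unit sphere of $W_0^\perp$. Then for each $\eta>0$ and $i\in\{0,1\}$, with probability $1-o(1)$,
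\begin{equation}\label{eq:fresh}
\|P_Wf\|\le\eta\quad\text{and}\quad\psi_i(s+tf)\ge c(\alpha)\ \text{ whenever }s\in W,\ \|s\|\le\ell+1,\ \alpha\le|t|\le\ell .
\end{equation}
Write $f=P_{W_0^\perp}Z/\|P_{W_0^\perp}Z\|$, where $Z$ is a standard Gaussian vector in $G$. We have $\mathbb E\|P_WZ\|^2\le2L$ and $\|Z\|/\sqrt{2\nu}\to1$ in probability. Hence $\|P_Wf\|$ and $\|f-Z/\sqrt{2\nu}\|$ tend to $0$ in probability.

The $\nu$ coordinate vectors $e_j$ of the factor with index $i$ satisfy $\sum_j\|P_We_j\|^2\le2L$. At least $\nu/2$ of them therefore satisfy $\|P_We_j\|^2\le4L/\nu$. For these indices and for all $s$ as in \eqref{eq:fresh}, we have $|\langle s,e_j\rangle|\le\Lambda/\sqrt{2\nu}$, where $\Lambda:=(\ell+1)\sqrt{8L}$. Let $p>0$ be the probability that a standard Gaussian variable exceeds $(\Lambda+1)/\alpha$. By the law of large numbers, with probability $1-o(1)$, at least $p\nu/4$ of these indices satisfy $\alpha\langle Z,e_j\rangle\ge\Lambda+1$, and the same is true for $-Z$. On this event, for all admissible $s$ and $t$, at least $p\nu/4$ of these coordinates of $s+tZ/\sqrt{2\nu}$ are at least $1/\sqrt{2\nu}$. Thus $\psi_i(s+tZ/\sqrt{2\nu})\ge\sqrt{p/8}$, and \eqref{eq:fresh} follows with $c(\alpha):=\sqrt p/4$.

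\step{2} Let $E_i^k$ be the span of the vectors $y$ and $J_iy$, taken over those of the first $k$ products which involve $J_i$. This subspace is $J_i$-invariant and $\dim(E_0^k+E_1^k)\le2k$. Define numbers independent of $\nu$ by
\[
\delta_0:=\frac\beta3,\qquad\alpha_k:=\frac{\delta_k\sin\theta}2,\qquad\delta_{k+1}:=\min\Big\{\frac{\delta_k}6,\frac{c(\alpha_k)}5\Big\},
\]
and put
\[
\Sigma_k:=\big\{z\in G\colon\|z\|\le\ell,\ d(z,E_i^k)\le\delta_k\text{ and }\psi_i(U_iz+b)\le\delta_k\text{ for }i=0,1\big\}.
\]
The set $\Sigma_0$ is empty, because $\|z\|\le\delta_0$ implies that $\psi_0(U_0z+b)\ge\beta-\delta_0>\delta_0$. We claim that for each $k<L$, we have $\Sigma_{k+1}\subset\Sigma_k$ with probability $1-o(1)$.

Let the next product be $J_iy$. If $y\in E_i^k$, then the inclusion is trivial. Otherwise, let $v$ be the normalized component of $y$ orthogonal to $E_i^k$ and put $f:=J_iv$. Then $E_i^{k+1}$ is the orthogonal sum of $E_i^k$, $\mathbb Rv$ and $\mathbb Rf$.

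Given the first $k$ answers, the restrictions of $J_0$ and $J_1$ to $(E_0^k)^\perp$ and $(E_1^k)^\perp$ are independent and invariantly distributed. This follows by induction, since conditioning on $J_iv=f$ preserves invariance under those conjugations which fix $v$ and $f$. In particular, $f$ is conditionally uniform on the unit sphere of $W_0^\perp$, where $W_0:=E_i^k+\mathbb Rv$. Put $\delta:=\delta_{k+1}$ and apply Step 1 with
\[
W:=E_0^k+E_1^k+\mathbb Rv+\mathbb Rb,\qquad\alpha:=\alpha_k,\qquad\eta:=\delta/\ell .
\]
Suppose that \eqref{eq:fresh} holds and let $z\in\Sigma_{k+1}$. Write the projection of $z$ onto $E_i^{k+1}$ as $e+\lambda v+\mu f$ with $e\in E_i^k$. The other subspace has not changed, that is, $E_{1-i}^{k+1}=E_{1-i}^k\subset W$. Hence $d(z,W)\le\delta$ and $|\mu|=|\langle z,f\rangle|\le\ell\eta+\delta=2\delta$. It follows that $\|z-(e+\lambda v)\|\le3\delta$. Furthermore,
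\[
U_i(e+\lambda v)+b=s+(\lambda\sin\theta)f,\quad\text{where}\quad s:=U_ie+(\lambda\cos\theta)v+b\in W
\]
and $\|s\|\le\ell+1$. The value of $\psi_i$ at this point is at most $4\delta<c(\alpha_k)$. By \eqref{eq:fresh}, we get $|\lambda|\sin\theta<\alpha_k$, that is, $|\lambda|<\delta_k/2$. Therefore $d(z,E_i^k)\le3\delta+\delta_k/2\le\delta_k$ and $z\in\Sigma_k$, as claimed.

\step{3} By Step 2, $\Sigma_L=\emptyset$ with probability $1-o(1)$. Put $\tau:=\delta_L$. Since $x\in E_0^L\cap E_1^L$, event \eqref{eq:event} implies that $x\in\Sigma_L$. It remains to take $\nu$ large enough.
\end{proof}

\begin{theorem}\label{thm:rand}
Assume that $\HH$ is separable and that two of the sets $Q,C_1,\ldots,C_m$, say $X_0$ and $X_1$, have infinite deficiency. For each $\varepsilon>0$, there is a random $\varepsilon$-perturbation of \eqref{cfp} which every randomized method solves with probability zero.
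\end{theorem}

\begin{proof}
Put $\theta:=\min\{\varepsilon,1\}/2$. For $\ell=1,2,\ldots$, let $\nu_\ell$ and $\tau_\ell$ be given by Lemma \ref{lem:block} with $\beta:=2^{-\ell}\theta$. By repeated use of Lemma \ref{lem:normal}, we find an orthonormal system $\{e_{\ell,i,j}\colon\ell\ge1,\ i\in\{0,1\},\ 1\le j\le\nu_\ell\}$ such that $\langle e_{\ell,i,j},x\rangle\le\tau_\ell/\sqrt{\nu_\ell}$ on $X_i\cap B(0,\ell+1)$. We identify $G_\ell:=\spn\{e_{\ell,i,j}\}_{i,j}$ with $\mathbb R^{\nu_\ell}\times\mathbb R^{\nu_\ell}$. Then
\begin{equation}\label{eq:thin}
\psi_i(P_{G_\ell}x)\le\tau_\ell\quad\text{for all }x\in X_i\cap B(0,\ell+1).
\end{equation}
Independently on each $G_\ell$, take $J_{i,\ell}$, $U_{i,\ell}$ and $b_\ell$ as in \eqref{eq:Ui}. Let $U_i$ act as $U_{i,\ell}$ on each $G_\ell$ and as the identity on the orthogonal complement of these subspaces. Put $h_i(x):=U_ix+\sum_\ell b_\ell$. Since $\|U_i-\Id\|\le\theta$ and $\|\sum_\ell b_\ell\|\le\theta$, each $h_i^{-1}$ is an $\varepsilon$-motion. We replace $X_i$ by $h_i^{-1}(X_i)$, $i=0,1$, and leave the other sets unchanged.

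Fix a method, an index $k$ and an integer $\ell>k$. Condition on the seed and on all the blocks other than $G_\ell$. By \eqref{eq:equiv}, each projection can be computed with at most two products with $J_{0,\ell}$ or $J_{1,\ell}$. Hence $x:=P_{G_\ell}y_k$ is the output of a procedure covered by Lemma \ref{lem:block}. If $y_k$ is a solution and $\|y_k\|\le\ell$, then $h_i(y_k)\in X_i\cap B(0,\ell+1)$. By \eqref{eq:thin}, we then have $\psi_i(U_{i,\ell}x+b_\ell)\le\tau_\ell$ for $i=0,1$. Consequently,
\[
\mathbb P\big(y_k\text{ is a solution and }\|y_k\|\le\ell\big)\le1/\ell .
\]
Letting $\ell\to\infty$, we see that $y_k$ is a solution with probability zero. A countable union over $k$ completes the proof.
\end{proof}

We can now combine the positive and the negative results.

\begin{theorem}\label{thm:char}
Assume that the sets $Q,C_1,\ldots,C_m$ are transversal. Then the following statements are equivalent:
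\begin{enumerate}[(i)]
\item All of these sets, with at most one exception, have nonempty relative interior and finite codimension.
\item For some $\varepsilon>0$, there is a deterministic method which solves every $\varepsilon$-perturbation of \eqref{cfp} with finitely many projections.
\end{enumerate}
If $\HH$ is separable, then they are also equivalent to:
\begin{enumerate}
\item[(iii)] For some $\varepsilon>0$, there is a randomized method which solves every $\varepsilon$-perturbation of \eqref{cfp} with positive probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Transversality is symmetric in the sets, so we may take the exceptional set to be $Q$. By Lemmas \ref{lem:def} and \ref{lem:stable}, Theorem \ref{thm:main} applies to every $\varepsilon$-perturbation when $\varepsilon$ is small. Thus Method \ref{method}, with $r_k:=1/(k+1)$ and with $x_0$ the projection of $0$ onto the perturbed $Q$, gives (ii). Its finite-dimensional choices can be made measurably, so it also gives (iii).

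If (i) fails, then two of the sets have infinite deficiency by Lemma \ref{lem:def}. Theorem \ref{thm:det} excludes (ii). Theorem \ref{thm:rand} and Fubini's theorem exclude (iii).
\end{proof}

\begin{example}
In $\HH:=\ell^2\times\ell^2$, consider the two pairs
\[
(Q,C_1):=(\ell^2\times\{0\},\ \{0\}\times\ell^2)\qquad\text{and}\qquad(Q,C_1):=(\ell^2_+\times\ell^2,\ \ell^2\times\ell^2_+).
\]
In both cases $S=\HH$. The sets of the first pair have nonempty relative interiors but infinite codimension. Those of the second pair have codimension zero and nonempty quasi-relative interiors, but empty relative interiors. For each pair and each method, some arbitrarily small perturbation is transversal and is never solved. Hence neither requirement in Theorem \ref{thm:char}(i) can be dropped, and the relative interior there cannot be replaced by the quasi-relative interior.
\end{example}

\end{document}
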